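\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title[Optimality conditions for constrained Navier--Stokes equations]
{A short proof of the optimality conditions for the 2D constrained Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Satpathi's first-order necessary optimality conditions for the energy-constrained Navier--Stokes equations on the torus $\mathbb{T}^2$. It applies to strong solutions with a fixed $H^1$ initial velocity and to any fixed convex set of controls in $L^2(0,T;V)$. One contraction argument on the whole time interval produces both the perturbed states and the adjoint state. No Galerkin approximation, compactness argument or derivative of the solution mapping is needed. The method also applies when the initial velocity lies on the unit sphere and each control must be tangent to the sphere along its own state. In that case the adjoint equation has one more term, and we show that this term cannot in general be omitted.
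\end{abstract}

\maketitle

\section{Introduction}

Smooth solutions of the incompressible Euler equations conserve kinetic energy, while solutions of the Navier--Stokes equations dissipate it. Caglioti, Pulvirenti and Rousset \cite{CPR} studied a viscous model in which conservation is restored by constraints. Brze\'zniak, Dhariwal and Mariani \cite{BDM} projected the two-dimensional Navier--Stokes equations onto the tangent spaces of the sphere
\[
\M=\{u\in H:|u|=1\},
\]
where $H$ is the $L^2$ space of solenoidal fields of mean zero on $\mathbb T^2$. They proved global well-posedness for data in $V\cap\M$, where $V=H\cap H^1$.

Satpathi \cite{S} added a control and considered the problem of minimizing
\begin{equation}\label{cost}
J(y,U)=\frac12\int_0^T\big(|\nabla y|^2+|\nabla U|^2\big)\,dt
\end{equation}
subject to
\begin{equation}\label{state}
y'+Ay+B(y)-|\nabla y|^2y=U,\qquad y(0)=y_0,
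\end{equation}
and $U\in U_{ad}$. Here $|\cdot|$ is the $L^2$ norm, $A$ is the Stokes operator and $B$ is the convective term. The main theorem of \cite{S}, its Theorem 6.2, says that a locally optimal pair $(\bar y,\bar U)$ has a multiplier $\lambda\in L^2(0,T;V)$ for which the Lagrange functional $\Lag$ satisfies
\[
\Lag_y(\bar y,\bar U,\lambda)=0,\qquad
\Lag_U(\bar y,\bar U,\lambda)(U-\bar U)\ge0\quad\text{for all }U\in U_{ad}.
\]
The argument follows the usual route for Navier--Stokes control problems \cite{HK,TW}. It constructs the state by Galerkin approximation and compactness, solves the linearized equation, proves that the solution mapping is Lipschitz and then Fr\'echet differentiable, and transposes the derivative.

In \cite{S}, $U_{ad}$ consists of controls in $T_u\M$ with bounded $V$ norm, and it is treated as a fixed convex set. Mohan \cite{M} pointed out that this is not legitimate if $u$ is the state itself. He replaced the problem by one in which $U$ ranges over $L^2(0,T;H)$ and is projected inside the equation. His proof of the optimality conditions also uses Galerkin approximation, the linearized system and differentiability of the solution mapping. The same is true of the extension to the Boussinesq system in \cite{MMS}.

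We keep \eqref{cost} and \eqref{state}, and treat both meanings of $U_{ad}$. For $y_0\in V$ and any fixed convex set $U_{ad}\subset L^2(0,T;V)$, Theorem \ref{main} proves the conditions above, with a multiplier as regular as the state. The initial value is fixed, so variations of the state vanish at $t=0$. For $y_0\in V\cap\M$ and controls tangent along their own states, with or without a bound on their size, Theorem \ref{moving} gives the conditions with one additional term in the adjoint equation. Without that term the statement is false in general (Proposition \ref{needed}).

The simplification comes from one observation. On a ball of $V$, the nonlinearity is Lipschitz with a small constant for a suitable Hilbert norm on $D(A)$. Composing it with the nearest-point projection onto that ball, taken in the same norm, keeps the constant. The truncated equation is then solved on all of $[0,T]$ by one contraction (Lemma \ref{key}). That lemma also gives uniqueness, Lipschitz dependence and the adjoint state. Since $\Lag$ is a polynomial, expanding it finishes the proof. The whole argument for Theorem \ref{main} consists of Lemmas \ref{cut}, \ref{key}, \ref{adj} and \ref{lip} and the identity \eqref{taylor}. It uses no Galerkin scheme, compactness, continuation of local solutions, implicit function theorem or derivative of the solution mapping.

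Several ingredients are known. A different truncation, followed by a contraction on a short interval, is used in \cite{BDM}, and the enstrophy bound in Theorem \ref{global} adapts the one given there. Exponential weights in contraction arguments go back to Bielecki \cite{B}. Lemma \ref{key} is an elementary Hilbert space version of the standard perturbation argument for maximal regularity; see \cite{Am,ACFP}. Differentiating a cost by means of only the adjoint equation and Lipschitz dependence of the state is the method of Ito, Kunisch and Peichl \cite{IKP} in shape optimization.

Sections 2--5 contain the lemmas, and Section 6 treats the control problem. Along the way we obtain global well-posedness on $\M$ for Lipschitz tangent forcing, differentiability of the solution mapping on its domain, and existence of minimizers for closed feasible constraints. Theorem \ref{main} depends on none of these three results.

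\section{The constrained Navier--Stokes equation}

\subsection{Notation}
Let $\mathbb T^2=\mathbb R^2/(2\pi\mathbb Z)^2$; the choice of period affects only constants. Put
\begin{gather*}
H=\Big\{u\in L^2(\mathbb T^2;\mathbb R^2):\ \nabla\cdot u=0,\ \int_{\mathbb T^2}u\,dx=0\Big\},\\
V=H\cap H^1,\qquad E=H\cap H^2 .
\end{gather*}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the norm and scalar product of $L^2$. The latter also denotes the duality between $V'$ and $V$. On $V$ we use $\ip uv_V=\ip{\nabla u}{\nabla v}$ and $\|u\|=|\nabla u|$. The Stokes operator is $A=-\Delta$ with domain $E$, and $|u|\le\|u\|\le|Au|$.

Fix $T>0$ and abbreviate $L^p(0,T;Z)$ to $L^p(Z)$. Let
\begin{align*}
W&=\{w\in L^2(E):w'\in L^2(H)\},\qquad |w|_W^2=\int_0^T\big(|w'|^2+|Aw|^2\big)\,dt,\\
Y&=\{w\in L^2(V):w'\in L^2(V')\},\qquad Y_0=\{w\in Y:w(0)=0\}.
\end{align*}
We use the following classical linear facts \cite{LM,T1}. The embeddings $W\subset C([0,T];V)$ and $Y\subset C([0,T];H)$ are continuous. The functions differentiated below are absolutely continuous, and
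\begin{align*}
\tfrac{d}{dt}\|w\|^2&=2\ip{w'}{Aw}&&(w\in W),\\
\tfrac d{dt}\ip vw&=\ip{v'}{w}+\ip{w'}{v}&&(v,w\in Y).
\end{align*}
For $y_0\in V$ and $g\in L^2(H)$, the heat equation $y'+Ay=g$, $y(0)=y_0$, has exactly one solution in $W$, given by Fourier series.

\subsection{The nonlinear operators and their properties}
For $u,v,w\in V$ let
\[
\ip{B(u,v)}{w}=b(u,v,w)=\int_{\mathbb T^2}(u\cdot\nabla)v\cdot w\,dx,\qquad B(u)=B(u,u).
\]
Then $b(u,v,w)=-b(u,w,v)$ and $|b(u,v,w)|\le C\|u\|\|v\|\|w\|$. For $u\in V$ and $w\in E$, the Sobolev and Ladyzhenskaya inequalities give
\[
|u|_{L^4}\le C\|u\|,\qquad |w|_{L^\infty}\le C|\nabla w|_{L^4}\le C\|w\|^{1/2}|Aw|^{1/2}.
\]
By H\"older's inequality, $B(u,w)$ and $B(w,u)$ therefore lie in $H$, with
\begin{equation}\label{Best}
|B(u,w)|+|B(w,u)|\le C\|u\|\,\|w\|^{1/2}|Aw|^{1/2}.
\end{equation}
Set $N(u)=B(u)-\|u\|^2u$. If $u,v\in E$ and $w=u-v$, then
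\[
N(u)-N(v)=B(u,w)+B(w,v)-\|u\|^2w-\ip{u+v}{w}_V\,v .
\]
Hence
\begin{equation}\label{Nest}
|N(u)-N(v)|^2\le C_R\|u-v\|\,|A(u-v)|\qquad\text{if }\|u\|,\|v\|\le R.
\end{equation}

\begin{lemma}\label{cut}
For each $R>0$ there is a map $N_R:E\to H$ such that $N_R(u)=N(u)$ when $\|u\|\le R$, and
\[
|N_R(u)-N_R(v)|\le\tfrac14|A(u-v)|+2C_R\|u-v\|\qquad\text{for all }u,v\in E.
\]
\end{lemma}

\begin{proof}
Give $E$ the equivalent Hilbert norm $|w|_*^2=\frac1{16}|Aw|^2+4C_R^2\|w\|^2$. By \eqref{Nest}, $|N(u)-N(v)|\le|u-v|_*$ on the closed convex set $\{u\in E:\|u\|\le R\}$. The nearest-point projection $P$ of $(E,|\cdot|_*)$ onto this set is $1$-Lipschitz. Take $N_R=N\circ P$.
\end{proof}

\subsection{The model}
Equation \eqref{state} reads $y'+Ay+N(y)=U$. For $y_0\in V$ and $U\in L^2(H)$, a \emph{solution} means a solution in $W$. This is the same as a solution in the class $L^2(E)\cap L^\infty(V)$ of \cite{S}, because \eqref{Nest} gives $N(y)\in L^2(H)$ for $y$ in that class.

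For a solution $y$, the function $\rho=|y|^2-1$ satisfies
\begin{equation}\label{rho}
\rho'=2\|y\|^2\rho+2\ip Uy .
\end{equation}
Thus a solution starting on $\M$ stays on $\M$ exactly when $\ip{U(t)}{y(t)}=0$ for almost every $t$. We write $T_u\M=\{v\in H:\ip vu=0\}$.

\section{Existence and uniqueness}

Every evolution equation below is solved by the following lemma.

\begin{lemma}\label{key}
Let $G:(0,T)\times E\to H$ be measurable in $t$, with $G(\cdot,0)\in L^2(H)$. Suppose that, for some $k\in L^2(0,T)$,
\begin{equation}\label{hyp}
|G(t,u)-G(t,v)|\le\tfrac14|A(u-v)|+k(t)\|u-v\|\qquad(u,v\in E).
\end{equation}
Then for all $y_0\in V$ and $h\in L^2(H)$ the problem
\[
y'+Ay+G(t,y)=h,\qquad y(0)=y_0,
\]
has exactly one solution $y\in W$. Solutions with the same initial value and right-hand sides $h_1,h_2$ satisfy
\begin{equation}\label{stab}
|y_1-y_2|_W\le2\exp\Big(4\int_0^Tk^2\,dt\Big)\,|h_1-h_2|_{L^2(H)}.
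\end{equation}
\end{lemma}

\begin{proof}
Let $\omega(t)=\exp(-8\int_0^tk^2)$, and give $L^2(H)$ the equivalent norm $[g]=(\int_0^T\omega|g|^2dt)^{1/2}$. For $w\in W$ we have $|w'+Aw|^2=|w'|^2+|Aw|^2+\frac d{dt}\|w\|^2$. If $w(0)=0$, multiplying by $\omega$ and integrating the last term by parts gives
\begin{equation}\label{weight}
[w'+Aw]^2\ge\int_0^T\omega\big(|w'|^2+|Aw|^2+8k^2\|w\|^2\big)\,dt .
\end{equation}
Let $y_g\in W$ solve $y'+Ay=g$, $y(0)=y_0$. The solutions we seek are exactly the $y_g$ for which $g$ is a fixed point of
\[
\Phi:L^2(H)\to L^2(H),\qquad\Phi(g)=h-G(\cdot,y_g).
\]
With $w=y_{g_1}-y_{g_2}$, the inequalities \eqref{hyp} and \eqref{weight} give
\[
[\Phi(g_1)-\Phi(g_2)]^2\le\frac14\int_0^T\omega\big(|Aw|^2+8k^2\|w\|^2\big)\,dt\le\frac14[g_1-g_2]^2 .
\]
So $\Phi$ has a unique fixed point. The fixed points for $h_1$ and $h_2$ satisfy $[g_1-g_2]\le2[h_1-h_2]$, and \eqref{weight} turns this into \eqref{stab}.
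\end{proof}

As a first application we recover the well-posedness result of \cite[Section 3]{S}.

\begin{theorem}\label{global}
Let $y_0\in V\cap\M$, and let $f:V\to H$ be Lipschitz with $f(u)\in T_u\M$ for $u\in V\cap\M$. Then $y'+Ay+N(y)=f(y)$, $y(0)=y_0$, has exactly one solution in $W$, and it stays on $\M$. If $f=0$, then $\|y(t)\|\le\|y_0\|$.
\end{theorem}

\begin{proof}
Consider a solution on an interval $[0,\tau]\subset[0,T]$. Where $y\ne0$,
\[
|\ip{f(y)}y|=|\ip{f(y)-f(y/|y|)}{y}|\le C\|y\|\,\big||y|-1\big|\le C\|y\|\,|\rho| .
\]
So \eqref{rho} and Gronwall's lemma give $\rho=0$, and $\ip{y'}y=0$. On the torus $\ip{B(y)}{Ay}=0$ \cite[Lemma 3.1]{T2}. With $z=Ay-\|y\|^2y$ we obtain
\[
\tfrac d{dt}\|y\|^2=2\ip{y'}{z}=-2|z|^2+2\ip{f(y)}z\le\tfrac12|f(y)|^2\le C(1+\|y\|^2).
\]
This proves the last assertion. It also gives $\|y\|<R$ on $[0,\tau]$, with $R>\|y_0\|$ independent of $\tau$.

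Apply Lemma \ref{key} with $G=N_R-f$. The resulting function solves the original equation until $\|y\|$ first reaches $R$, so it never reaches $R$. Finally, any two solutions in $W$ solve the same truncated equation when $R$ is large, so they coincide.
\end{proof}

\section{Linearized and adjoint equations}

For $y,w\in E$ we have $N(y+w)=N(y)+N'(y)w+r(y,w)$, where
\begin{align*}
N'(y)w&=B(y,w)+B(w,y)-\|y\|^2w-2\ip yw_V\,y,\\
r(y,w)&=B(w)-\|w\|^2(y+w)-2\ip yw_V\,w .
\end{align*}
Fix $\bar y\in W$. By \eqref{Best} and the embedding $W\subset C([0,T];V)$,
\begin{equation}\label{rem}
|r(\bar y,w)|_{L^2(H)}\le C|w|_W^2\qquad\text{if }|w|_W\le1 .
\end{equation}
For $y\in E$ and $w,p\in V$, the antisymmetry of $b$ gives
\begin{equation}\label{transp}
\ip{N'(y)w}{p}=-b(y,p,w)-b(w,p,y)-\|y\|^2\ip pw-2\ip yp\ip{Ay}w .
\end{equation}
No derivative falls on $w$ on the right, and $|y|_{L^\infty}\le C|Ay|$. The right side therefore equals $\ip{N'(y)^*p}{w}$ for an element $N'(y)^*p\in H$, which depends continuously on $(y,p)\in E\times V$ and satisfies
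\begin{equation}\label{adjest}
|N'(y)^*p|\le C(1+\|y\|)\,|Ay|\,\|p\| .
\end{equation}
We write $\Lambda p=-p'+Ap+N'(\bar y)^*p$.

\begin{lemma}\label{adj}
Let $\bar y\in W$, $a\in L^\infty(H)$ and $c\in L^2(H)$. There is exactly one $\lambda\in W$ with
\[
\Lambda\lambda+\ip\lambda a\,c=A\bar y,\qquad\lambda(T)=0 .
\]
\end{lemma}

\begin{proof}
Reverse time and apply Lemma \ref{key}. By \eqref{adjest}, condition \eqref{hyp} holds with $k(T-t)=C(|A\bar y(t)|+|c(t)|)$.
\end{proof}

The main theorem uses only the case $a=c=0$. It does not use the forward linearized equation, which is just as easy to solve.

\begin{lemma}\label{lin}
For $\bar y\in W$, the map $z\mapsto z'+Az+N'(\bar y)z$ is an isomorphism from $\{z\in W:z(0)=0\}$ onto $L^2(H)$.
\end{lemma}

\begin{proof}
By \eqref{Best} and Young's inequality, $|N'(\bar y)z|\le\frac14|Az|+C\|z\|$. Apply Lemma \ref{key}.
\end{proof}

\section{The control-to-state mapping}

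Fix $y_0\in V$. Two solutions of \eqref{state} solve the same truncated equation for large $R$, so they coincide by Lemmas \ref{cut} and \ref{key}.

\begin{definition}
Let $\mathcal D$ be the set of $U\in L^2(H)$ for which \eqref{state} has a solution on $[0,T]$. We denote that solution by $S(U)$.
\end{definition}

\subsection{Continuity and differentiability}

\begin{lemma}\label{lip}
The set $\mathcal D$ is open in $L^2(H)$, and $S:\mathcal D\to W$ is locally Lipschitz.
\end{lemma}

\begin{proof}
Let $\bar y=S(\bar U)$ and $R=1+\max_t\|\bar y(t)\|$. Lemma \ref{key} with $G=N_R$ gives a Lipschitz solution mapping $S_R:L^2(H)\to W$ with $S_R(\bar U)=\bar y$. For $U$ near $\bar U$ we have $\max_t\|S_R(U)(t)\|\le R$, so $S_R(U)$ solves \eqref{state}.
\end{proof}

The next lemma is not used later.

\begin{lemma}
The map $S:\mathcal D\to W$ is Fr\'echet differentiable. If $\bar y=S(\bar U)$, then $z=S'(\bar U)h$ solves $z'+Az+N'(\bar y)z=h$, $z(0)=0$.
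\end{lemma}

\begin{proof}
Let $z$ be this solution. The difference $w=S(\bar U+h)-\bar y$ solves the same problem with right-hand side $h-r(\bar y,w)$. For small $h$, Lemma \ref{lin}, \eqref{rem} and Lemma \ref{lip} give $|w-z|_W\le C|w|_W^2\le C|h|_{L^2(H)}^2$.
\end{proof}

\begin{remark}\label{shear}
In \cite{S} the map $S$ is taken to be defined on all of $L^2(V)$, but the restriction to $\mathcal D$ is necessary. Let $y_0=\phi$ be the field $(\sin x_2,0)$ normalized in $H$, so that $A\phi=\phi$ and $B(\phi)=0$. The constant control $\kappa\phi$ gives $y=\alpha(t)\phi$, where $\alpha'=\alpha^3-\alpha+\kappa$ and $\alpha(0)=1$. For large $\kappa$ this solution blows up before time $T$.
\end{remark}

\section{The optimal control problem}

We first make the constraint precise. Let $\K\subset L^2(V)$ be a nonempty convex set such that
\begin{equation}\label{solid}
U\in\K,\quad\tilde U\in L^2(V),\quad\|\tilde U(t)\|\le\|U(t)\|\ \text{a.e.}\quad\Longrightarrow\quad\tilde U\in\K .
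\end{equation}
Examples are $L^2(V)$, $L^\infty(V)$, and the closed balls about $0$ in either space. These cover the natural meanings of the boundedness requirement in \cite{S}. For a continuous curve $u:[0,T]\to\M$, possibly constant, define the convex set
\[
U_{ad}(u)=\{U\in\K:U(t)\in T_{u(t)}\M\ \text{a.e.}\}.
\]
We minimize $J$ over the pairs $(y,U)\in W\times L^2(V)$ that solve \eqref{state}, in two settings.
\begin{itemize}
\item[(P1)] Here $y_0\in V$, and $U$ must lie in a fixed convex set $U_{ad}\subset L^2(V)$. One example is $U_{ad}(u)$ for a given $u$.
\item[(P2)] Here $y_0\in V\cap\M$, and $y$ must stay on $\M$ with $U\in U_{ad}(y)$. By \eqref{rho}, this just means that $U\in\K$ and $\ip Uy=0$ a.e.
\end{itemize}
Such pairs are called \emph{admissible}. An admissible pair $(\bar y,\bar U)$ is \emph{locally optimal} if it minimizes $J$ among the admissible pairs whose controls lie in some $L^2(V)$ neighbourhood of $\bar U$.

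\subsection{Existence of minimizers}

\begin{theorem}\label{exist}
Problem \textup{(P1)} has a global minimizer if $U_{ad}$ is closed in $L^2(V)$ and an admissible pair exists. The latter holds if $y_0\in V\cap\M$ and $0\in U_{ad}$. Problem \textup{(P2)} has a global minimizer if $\K$ is closed in $L^2(V)$.
\end{theorem}

\begin{proof}
For $y_0\in V\cap\M$, Theorem \ref{global} provides a solution with $U=0$. Testing \eqref{state} with $Ay$ gives
\[
\tfrac d{dt}\|y\|^2+|Ay|^2\le2\|y\|^2\,\|y\|^2+|U|^2 .
\]
Since $\int_0^T(\|y\|^2+|U|^2)\,dt\le2J$, Gronwall's lemma bounds $y$ in $L^\infty(V)\cap L^2(E)$. The equation and \eqref{Nest} then bound $y'$. Thus
\begin{equation}\label{apriori}
J(y,U)\le j\quad\Longrightarrow\quad|y|_W\le C(\|y_0\|,j),
\end{equation}
with a constant independent of $T$.

A minimizing sequence therefore has a subsequence with $y_n\rightharpoonup y$ in $W$ and $U_n\rightharpoonup U$ in $L^2(V)$. The embedding $W\subset L^2(V)$ is compact \cite[Chapter III, Theorem 2.1]{T1}, so $y_n\to y$ in $L^2(V)$. By \eqref{Nest}, $N(y_n)\to N(y)$ in $L^2(H)$, and $(y,U)$ solves \eqref{state}. Closed convex sets are weakly closed, and $\ip{U_n}{y_n}\rightharpoonup\ip Uy$ in $L^1(0,T)$, so $(y,U)$ is admissible. It is a minimizer because $J$ is weakly lower semicontinuous.
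\end{proof}

The set $\K=L^\infty(V)$, which is not closed, is treated in Corollary \ref{formula}.

\subsection{The Lagrange functional}
For $y\in W$ and $U,\lambda\in L^2(V)$ let
\[
\Lag(y,U,\lambda)=J(y,U)-\int_0^T\ip{y'+Ay+N(y)-U}{\lambda}\,dt .
\]
Its partial derivatives at $(\bar y,\bar U,\lambda)$ are
\begin{align*}
\Lag_yw&=\int_0^T\big(\ip{\bar y}w_V-\ip{w'+Aw+N'(\bar y)w}{\lambda}\big)\,dt,\\
\Lag_Uh&=\int_0^T\big(\ip{\bar U}h_V+\ip h\lambda\big)\,dt .
\end{align*}
(The formulas in \cite{S} have two misprints: the last term of $N'(y)w$ lacks its factor $y$, and $\ip U\lambda$ stands for $\ip h\lambda$.) The first formula makes sense for every $w\in Y$. If $\lambda\in W$ and $\lambda(T)=0$, integration by parts gives
\begin{equation}\label{parts}
\Lag_yw=\int_0^T\ip{A\bar y-\Lambda\lambda}{w}\,dt+\ip{w(0)}{\lambda(0)}\qquad(w\in Y).
\end{equation}
Suppose that $(\bar y,\bar U)$ and $(\bar y+w,\bar U+h)$ both solve \eqref{state}. Then $\Lag=J$ at both pairs, and expanding $\Lag$ gives the exact identity
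\begin{equation}\label{taylor}
\begin{split}
J(\bar y+w,\bar U+h)-J(\bar y,\bar U)={}&\Lag_yw+\Lag_Uh\\
&+J(w,h)-\int_0^T\ip{r(\bar y,w)}{\lambda}\,dt .
\end{split}
\end{equation}
By \eqref{rem}, the second line is $O(|w|_W^2+|h|_{L^2(V)}^2)$ for $|w|_W\le1$.

\subsection{First-order necessary optimality conditions}
We can now prove the main theorem of \cite{S}.

\begin{theorem}[Necessary conditions]\label{main}
Let $y_0\in V$, let $U_{ad}\subset L^2(V)$ be convex, and let $(\bar y,\bar U)$ be locally optimal for \textup{(P1)}. Then there is $\lambda\in W\subset L^2(V)$ such that
\begin{align}
\Lag_y(\bar y,\bar U,\lambda)w&=0&&\text{for all }w\in Y_0,\label{c1}\\
\Lag_U(\bar y,\bar U,\lambda)(U-\bar U)&\ge0&&\text{for all }U\in U_{ad}.\label{c2}
\end{align}
It is the solution of $\Lambda\lambda=A\bar y$, $\lambda(T)=0$.
\end{theorem}

\begin{proof}
Lemma \ref{adj} provides $\lambda$, and \eqref{parts} gives \eqref{c1}. Let $U\in U_{ad}$ and $h=U-\bar U$. For small $s>0$ the control $\bar U+sh$ lies in $U_{ad}$. By Lemma \ref{lip} it has a state $\bar y+w_s$, with $w_s(0)=0$ and $|w_s|_W\le Cs$. Local optimality, \eqref{taylor} and \eqref{c1} give
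\[
0\le J(\bar y+w_s,\bar U+sh)-J(\bar y,\bar U)=s\,\Lag_Uh+O(s^2).
\]
Divide by $s$ and let $s\to0$.
\end{proof}

\begin{remark}\label{unique}
Condition \eqref{c1} determines $\lambda$ in $L^2(V)$: by Lemma \ref{lin}, the difference of two multipliers is orthogonal to all of $L^2(H)$.

The requirement $w(0)=0$ is implicit in \cite{S}, where the linearized operator is inverted with zero initial value. It cannot be removed, since $\Lag_yw=\ip{w(0)}{\lambda(0)}$ for general $w\in Y$. For instance, with $\phi$ as in Remark \ref{shear} and $U_{ad}=\{0\}$, the optimal pair $(\phi,0)$ has $\lambda(t)=\frac12(e^{2(T-t)}-1)\phi$.
\end{remark}

\subsection{Controls tangent along their own states}
In (P2), a perturbed control has to be corrected so that it is tangent along the perturbed state. For $u\in H\setminus\{0\}$ and $v\in V$ put
\[
n(u)=\frac{A^{-1}u}{\|A^{-1}u\|^2},\qquad\Pi(u)v=v-\ip vu\,n(u).
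\]
Since $\ip vu=\ip v{A^{-1}u}_V$, the map $\Pi(u)$ is the $V$-orthogonal projection onto $\{v\in V:\ip vu=0\}$. It does not increase the $V$ norm, so it preserves $\K$.

\begin{theorem}\label{moving}
Let $y_0\in V\cap\M$, let $\K$ be convex and satisfy \eqref{solid}, and let $(\bar y,\bar U)$ be locally optimal for \textup{(P2)}. There is a unique $\lambda\in W$ with
\begin{equation}\label{adj2}
\Lambda\lambda+\mu\bar U=A\bar y,\qquad\lambda(T)=0,\qquad\text{where }\mu=\ip{\lambda}{n(\bar y)},
\end{equation}
and it satisfies
\begin{align}
\Lag_y(\bar y,\bar U,\lambda)w&=\int_0^T\mu\ip{\bar U}w\,dt&&\text{for all }w\in Y_0,\label{d1}\\
\Lag_U(\bar y,\bar U,\lambda)(U-\bar U)&\ge0&&\text{for all }U\in U_{ad}(\bar y).\label{d2}
\end{align}
\end{theorem}

These are the conditions \eqref{c1} and \eqref{c2} for the functional $\Lag-\int_0^T\mu\ip Uy\,dt$. Thus $\mu$ is a multiplier for the tangency constraint.

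\begin{proof}
Let $\delta=\frac12\min_t\|A^{-1}\bar y(t)\|>0$. The map $n$ is bounded and Lipschitz from $\{u\in V:\|A^{-1}u\|\ge\delta\}$ to $V$. Lemma \ref{adj} with $a=n(\bar y)$ and $c=\bar U$ gives $\lambda$, and \eqref{parts} gives \eqref{d1}.

To prove \eqref{d2} we truncate $\Pi$. Let $\nu(u)$ be the nearest point to $A^{-1}u/\delta$ in the closed unit ball of $V$, and put $Q(u)v=\ip v{\nu(u)}_V\,\nu(u)$. Then $Q(u)=I-\Pi(u)$ when $\|A^{-1}u\|\ge\delta$, and
\[
\|Q(u_1)v-Q(u_2)v\|\le2\delta^{-1}\|v\|\,\|u_1-u_2\|\qquad(u_1,u_2,v\in V).
\]
Let $U\in U_{ad}(\bar y)$, $h=U-\bar U$, and $U_s=\bar U+sh\in U_{ad}(\bar y)$ for $0<s\le1$. With $R=1+\max_t\|\bar y(t)\|$, the map
\[
G_s(t,u)=N_R(u)+Q(u)U_s(t)
\]
satisfies \eqref{hyp} with $k=2C_R+2\delta^{-1}(\|\bar U\|+\|U\|)$, which does not depend on $s$. Let $y_s=\bar y+w_s$ solve $y'+Ay+G_s(t,y)=U_s$, $y(0)=y_0$. Since $Q(\bar y)U_s=0$, the function $\bar y$ solves the same problem with right-hand side $\bar U$. So \eqref{stab} gives $|w_s|_W\le Cs$.

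For small $s$ neither truncation is active. Then $y_s$ solves \eqref{state} with the control $\hat U_s=\Pi(y_s)U_s$, and $(y_s,\hat U_s)$ is admissible by \eqref{solid}. Since $\ip{U_s}{y_s}=\ip{U_s}{w_s}$, we have in $L^2(V)$
\[
\hat U_s-\bar U=sh-\ip{U_s}{w_s}\,n(y_s)=sh-\ip{\bar U}{w_s}\,n(\bar y)+O(s^2).
\]
As $\ip{\bar U}{n(\bar y)}_V=0$, it follows that
\[
\Lag_U(\hat U_s-\bar U)=s\,\Lag_Uh-\int_0^T\mu\ip{\bar U}{w_s}\,dt+O(s^2).
\]
By \eqref{d1}, the integral cancels $\Lag_yw_s$ in \eqref{taylor}. Hence $0\le s\,\Lag_Uh+O(s^2)$, and \eqref{d2} follows.
\end{proof}

If controls are measured in the full $H^1$ norm, Theorems \ref{main} and \ref{moving} hold with the same proofs. One uses that scalar product for controls and replaces $A^{-1}$ by $(I+A)^{-1}$.

\begin{corollary}\label{formula}
Let $y_0\in V\cap\M$, and let $\K$ be $L^2(V)$ or $L^\infty(V)$. Then \textup{(P1)} with $U_{ad}=U_{ad}(u)$ and \textup{(P2)} both have global minimizers. Every locally optimal pair satisfies
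\[
\bar U=-\Pi(u)A^{-1}\lambda\in L^\infty(V),
\]
where $\lambda$ is given by Theorem \ref{main} or \ref{moving} respectively, and $u=\bar y$ for \textup{(P2)}.
\end{corollary}

\begin{proof}
The set $U_{ad}(u)$ is a linear space, so $\Lag_Uh=\int_0^T\ip{\bar U+A^{-1}\lambda}{h}_V\,dt$ vanishes on it. Taking $h=\Pi(u)(\bar U+A^{-1}\lambda)$ gives $h=0$, which is the formula. For $\K=L^2(V)$ a minimizer exists by Theorem \ref{exist}. Its control lies in $L^\infty(V)$, so it is also a minimizer for $\K=L^\infty(V)$.
\end{proof}

We finish by showing that the additional term is needed.

\begin{proposition}\label{needed}
Let $\K$ be $L^2(V)$ or $L^\infty(V)$, and suppose that $y_0\in V\cap\M$ is not an eigenfunction of $A$. If $T$ is small enough, then no global minimizer $(\bar y,\bar U)$ of \textup{(P2)} has a multiplier in $L^2(V)$ satisfying \eqref{c1} and \eqref{c2} with $U_{ad}=U_{ad}(\bar y)$.
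\end{proposition}

\begin{proof}
Comparison with the zero control gives $J(\bar y,\bar U)\le T\|y_0\|^2/2$, by Theorem \ref{global}. For $T\le1$, \eqref{apriori} then gives $|\bar y(t)-y_0|\le C\sqrt T$. The unit eigenfunctions of $A$ form a closed subset of $H$. So, for small $T$, no $\bar y(t)$ is an eigenfunction.

By \eqref{transp}, $N'(\bar y)^*\bar y=-B(\bar y)-\|\bar y\|^2\bar y-2A\bar y$. Together with \eqref{state}, this shows that for scalar $\alpha\in H^1(0,T)$,
\begin{equation}\label{radial}
\Lambda(\alpha\bar y)=-(\alpha'+2\|\bar y\|^2\alpha)\,\bar y-\alpha\bar U .
\end{equation}
Suppose that $\lambda_0$ satisfies \eqref{c1} and \eqref{c2}. By Lemma \ref{adj}, \eqref{parts} and the uniqueness in Remark \ref{unique}, we have $\lambda_0\in W$, $\Lambda\lambda_0=A\bar y$ and $\lambda_0(T)=0$. Let $\lambda$ and $\mu$ be as in \eqref{adj2}. Both \eqref{c2} and \eqref{d2} are equalities on the linear space $U_{ad}(\bar y)$, so $\lambda-\lambda_0$ is orthogonal to that space in $L^2(H)$. Put $\alpha=\ip{\lambda-\lambda_0}{\bar y}$. Testing with $\lambda-\lambda_0-\alpha\bar y\in U_{ad}(\bar y)$ gives $\lambda-\lambda_0=\alpha\bar y$. Subtracting the two adjoint equations and using \eqref{radial}, we get
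\[
(\alpha'+2\|\bar y\|^2\alpha)\,\bar y=(\mu-\alpha)\,\bar U .
\]
The two sides are orthogonal, so both vanish. Since $\alpha(T)=0$, we conclude that $\alpha=0$ and $\mu\bar U=0$.

The formula of Corollary \ref{formula} can be written $A\bar U=\mu\bar y-\lambda$. On the open set where $\mu\ne0$ we thus have $\bar U=0$ and $\lambda=\mu\bar y$. By \eqref{radial}, $A\bar y=\Lambda\lambda$ is a multiple of $\bar y$ almost everywhere on that set, so the set is empty. Hence $\ip{\lambda}{A^{-1}\bar y}=0$ on $[0,T]$. Differentiating this identity and using $\Lambda\lambda=A\bar y$ gives
\[
1=\ip{\bar y+N'(\bar y)A^{-1}\bar y+A^{-1}\bar y'}{\lambda}\qquad\text{a.e.}
\]
The first entry of the pairing lies in $L^\infty(V')$, by \eqref{state} and because $\bar y,\bar U\in L^\infty(V)$. So $1\le C\|\lambda(t)\|$ almost everywhere. This is impossible, since $\lambda\in C([0,T];V)$ and $\lambda(T)=0$.
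\end{proof}

\end{document}
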